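\documentclass[runningheads,a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[unicode]{hyperref}

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{col}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{{\sf E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Fol}{\mathcal{F}}

\begin{document}

\mainmatter

\title{On mixing at all temperatures in ordinal Markov random fields with an odd number of values on vertex-transitive graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On mixing at all temperatures in ordinal Markov random fields}
\institute{}

\maketitle

\begin{abstract}
We study the pairwise Markov random field with $m$ ordered values and interaction $|x-y|^\alpha$, $1\leq\alpha\leq2$. It includes the Solid-on-Solid model and the quadratic model of ordinal attributes. Let $m$ be odd and let the graph be vertex-transitive, with $n$ vertices and bounded degree. We show that the Glauber dynamics mixes in polynomial time from the worst start at every temperature if and only if, for every $\varepsilon>0$, some set of $O(\log n)$ vertices has edge boundary at most $\varepsilon$ times its size. If these sets can be taken of bounded size, as on tori of any fixed dimension, then both the mixing time and the expected time of monotone perfect simulation are $O(n\log n)$ at every fixed temperature. For even $m$, mixing on tori of dimension $d\geq2$ takes time $\exp(\Omega(n^{1-1/d}))$ at low temperature.
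\end{abstract}

\section{Introduction}

Markov random fields with ordered values and a convex penalty on the difference between neighbours appear in several areas. In statistical physics they describe an interface between a floor and a ceiling \cite{BEF}. There the penalty $|x-y|$ gives the Solid-on-Solid (SOS) model and $(x-y)^2$ gives the discrete Gaussian model. In image processing such fields serve as smoothness priors \cite{BVZ}, and in network science they generate ordinal attributes such as age \cite{ANT}.

The starting point of this work is a paper of Avrachenkov, Iskhakov and Mironov \cite{AIM}. They prove that the Glauber dynamics mixes in $O(n\log n)$ steps at high temperature. For the quadratic model with $m$ values and maximum degree $\Delta$, their condition is that the inverse temperature $\beta$ is below roughly $1/(2\Delta m^2)$. They also construct a monotone perfect simulation, and they ask about graphs on which mixing is fast whatever the temperature. The classical examples of such graphs are thin: paths, and for polynomial mixing the graphs of logarithmic cutwidth \cite{BKMP}. At first sight no more can be expected. All $m$ constant configurations are ground states, and for $m=2$, which is the Ising model, mixing on the square grid is slow at low temperature.

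We show that for an odd number of values the answer is quite different, and we find it exactly for vertex-transitive graphs of bounded degree. The relevant quantity is the size $\Fol_G(\varepsilon)$ of the smallest vertex set whose boundary is at most $\varepsilon$ times its size. For every temperature there is $\varepsilon>0$ such that the mixing time is at most $e^{C\Fol_G(\varepsilon)}n\log n$ (Theorem~\ref{th:upper}). For every $\varepsilon>0$ the mixing time is at least $ce^{c\Fol_G(\varepsilon)}$ at all low enough temperatures (Theorem~\ref{th:lower}). In particular, for odd $m$ the mixing time is $O(n\log n)$ at every temperature on tori of any fixed dimension, and even on some graphs of logarithmic diameter. This order is optimal \cite{HS}. Adding a single value makes mixing on tori of dimension $d\geq2$ slow at low temperature (Theorem~\ref{th:torus}).

The physical reason is entropic repulsion \cite{BEF}. The floor and the ceiling push the field towards the middle, where there is one value if $m$ is odd and there are two if $m$ is even. The other constant configurations are metastable, and they decay through the growth of droplets, as in the Ising model with a weak field \cite{Sch}. Jonasson and Steif \cite{JS} related phase transitions of that model to the absence of sets with small boundary. General criteria for fast mixing, such as \cite{MO,MS,YK}, take some form of decay of correlations as a hypothesis. For our model such a hypothesis has to be proved also at intermediate temperatures, where no expansion is available. Block couplings give rapid mixing for Lipschitz height functions with few values on some planar and toroidal graphs \cite{FHRW}. We know of no earlier bound of order $n\log n$ for the present model that holds at all temperatures on a lattice of dimension two or more.

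The proof borrows several tools. They are the monotonicity of absolute values due to Lammers and Ott \cite{LO}, Gaussian domination \cite{FP} applied to mixtures of Gaussians as in \cite{AHPS}, and censoring \cite{PW}. We also use the decision tree inequality of \cite{OSSS,DRT}, applied to cluster volumes as by Hutchcroft \cite{Hut}. Two steps are particular to this work. The first is a comparison showing that the floor and the ceiling act at least as strongly as a Gaussian mass. The second is a linear inequality, Lemma~\ref{lem:key}, which turns small clusters at equilibrium into contraction from the worst start, with no assumption on the growth of the graph.

Finally, our setting should be distinguished from that of \cite{CLMST,GL}, where the SOS dynamics on a square is exponentially slow. There the boundary of the surface is tied to the floor. Here there is either no boundary, or the boundary carries the middle value.

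\section{Model}

Let $G=(V,E)$ be a simple graph with $n\geq2$ vertices and maximum degree $\Delta\geq1$. For $m\geq2$ put $k=(m-1)/2$ and take $M=\{-k,-k+1,\dots,k\}$ as the set of values. Fix $\alpha\in[1,2]$ and $\beta>0$. The \textit{Gibbs distribution} on $M^V$ is
$$
\pi(\sigma)\propto\prod_{uv\in E}K(\sigma_u-\sigma_v),\qquad K(x)=e^{-\beta|x|^\alpha}.
$$
If $m$ is odd, then $0\in M$, and for nonempty $U\subseteq V$ we write $\pi_U$ for $\pi$ conditioned on $\sigma=0$ outside $U$. Thus $\pi_V=\pi$. All these distributions are invariant under $\sigma\mapsto-\sigma$.

One step of the \textit{Glauber dynamics} for $\pi_U$ picks a uniform vertex of $U$ and resamples its value from the conditional distribution given all other values. The \textit{mixing time} $t_{mix}(\delta)$ is the first time at which the total variation distance to equilibrium is at most $\delta$ from every start. We put $t_{mix}=t_{mix}(1/4)$.

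Since $|x|^\alpha$ is convex, the system is monotone for the coordinatewise order \cite{AIM}. Hence increasing functions are positively correlated, and the conditional expectation of an increasing function given some coordinates is increasing. Moreover, updates made with the same vertex and the same quantile preserve the order. Let $X^+$ and $X^-$ be the chains coupled in this way and started from the constant values $k$ and $-k$ on $U$. Let $T_*$ be the step at which they meet. If $\PP(T_*>t)\leq\delta$, then $t_{mix}(\delta)\leq t$.

For $A\subseteq V$ let $\partial A$ be the set of edges with exactly one end in $A$. The \textit{F{\o}lner function} of $G$ is
$$
\Fol_G(\varepsilon)=\min\{|A|:\ \emptyset\neq A\subseteq V,\ |\partial A|\leq\varepsilon|A|\}\leq n.
$$
Unless stated otherwise, constants depend only on $m,\alpha,\beta$ and $\Delta$.

\section{Preliminaries}

We begin with three known facts. The first is Holley's criterion, see \cite{GHM}.

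\begin{Lemma}\label{lem:holley}
Let $P$ and $P'$ be strictly positive distributions on $\{0,\dots,\ell\}^S$ and $\{0,\dots,\ell'\}^S$, where $\ell\leq\ell'$. Suppose that for all $v\in S$ and $r\leq r'$, the law of coordinate $v$ under $P$ given $r$ elsewhere is stochastically dominated by its law under $P'$ given $r'$ elsewhere. Then $P'$ dominates $P$.
\end{Lemma}

The second is the censoring inequality \cite{PW}.

\begin{Lemma}\label{lem:censor}
Start a monotone system from its top configuration and update a fixed sequence of vertices. The resulting law has an increasing density with respect to the Gibbs distribution. If some updates are omitted, the resulting law is stochastically larger.
\end{Lemma}

The third is the bottleneck bound, see \cite[Chapter 7]{LP}.

\begin{Lemma}\label{lem:bottle}
Let $0<\pi(\mathcal A)\leq2/3$, and let $q$ be the probability that one step of the dynamics started from $\pi(\cdot\,|\mathcal A)$ leaves $\mathcal A$. Then $t_{mix}\geq1/(12q)$.
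\end{Lemma}

Next we describe a cluster representation. For an integer $\ell\geq1$ and a positive function $w$ on $\{0,\dots,\ell\}$, sample $\sigma\in\{-\ell,\dots,\ell\}^V$ with probability proportional to
$$
\prod_{v}w(r_v)\prod_{uv\in E}K(\sigma_u-\sigma_v),\qquad r_v=|\sigma_v|.
$$
For $a,b\geq0$ write $K(a\mp b)=e^{I(a,b)\pm J(a,b)}$, that is,
$$
I(a,b)=-\tfrac\beta2\big((a+b)^\alpha+|a-b|^\alpha\big),\qquad
J(a,b)=\tfrac\beta2\big((a+b)^\alpha-|a-b|^\alpha\big).
$$
Given $\sigma$, declare each edge $uv$ with $\sigma_u\sigma_v>0$ \textit{open} independently with probability $1-e^{-2J(r_u,r_v)}$. All other edges are closed. Let $\omega\in\{0,1\}^E$ be the indicator of the open edges, and let $\PP_{\ell,w}$ be the joint law. The components of $(V,\omega)$ are called \textit{clusters}, and $C_v$ is the cluster of $v$.

Given $r$, the signs form an Ising model with couplings $J(r_u,r_v)$, where a vertex with value zero receives a dummy sign. The edges $\omega$ form its random-cluster representation \cite{Gri}. Thus, given $\xi=(r,\omega)$, the clusters carry independent uniform signs. Note also that a closed edge $uv$ contributes the factor $K(r_u+r_v)$ to the joint weight.

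Call a set $S\subseteq V\cup E$ of coordinates of $\xi$ \textit{admissible} if it contains both ends of each of its edges. The following lemma is a form of the absolute-value FKG property of \cite{LO}. We include the proof because we need to condition on edges.

\begin{Lemma}\label{lem:mono}
Under $\PP_{\ell,w}$, for admissible $S$, the conditional law of $\xi$ given $\xi_S$ is stochastically increasing in $\xi_S$.
\end{Lemma}

\begin{proof}
The function $J$ is nonnegative and nondecreasing in each argument. For $\alpha>1$ the second derivative of $|x|^\alpha$ is nonnegative, locally integrable and nonincreasing in $|x|$. Hence the mixed derivatives of both $I$ and $J$ are nonnegative. So the increments
$$
I'(a,b)=I(a+1,b)-I(a,b),\qquad J'(a,b)=J(a+1,b)-J(a,b)\geq0
$$
are nondecreasing in $b$. For $\alpha=1$ the same follows by continuity.

Let $v$ be a vertex outside $S$, so that no edge at $v$ is in $S$. Given $\xi_S$ and all other absolute values, the ratio of the probabilities of $r_v=a+1$ and $r_v=a$ equals a function of $a$ times
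$$
\exp\Big(\sum_{u\sim v}I'(a,r_u)\Big)\,
\Big\langle\exp\Big(\sum_{u\sim v}J'(a,r_u)s_us_v\Big)\Big\rangle .
$$
The brackets refer to the Ising model on signs $s$ with the following couplings: $J$, evaluated with $r_v=a$, on edges outside $S$; $+\infty$ on the open edges of $S$; and $0$ on the closed edges of $S$. Expand the second exponential in a power series. By the Griffiths inequalities, the ratio is nondecreasing in all the conditioned coordinates. By Lemma~\ref{lem:holley}, the conditional law of $r$ increases with $\xi_S$. Given $r$ and $\xi_S$, the remaining edges have a random-cluster law, which increases with its couplings and its boundary condition \cite{Gri}.
\hfill$\Box$
\end{proof}

Call an ordering $o$ of the $N=|V|+|E|$ coordinates admissible if all its initial segments are. Sample the coordinates in this order, by applying their conditional quantile functions to independent uniform variables $Y_1,\dots,Y_N$. This gives $\xi=\Phi_o(Y)$, and $\Phi_o$ is increasing by Lemma~\ref{lem:mono}. By the Harris inequality, \textit{increasing functions of $\xi$ are positively correlated}.

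The last tool is the inequality of \cite{OSSS,DRT}, in its two-function form \cite{Hut}. A similar restriction on the order of queries appears in \cite{GKP}. The proof is that of \cite{DRT}.

\begin{Lemma}\label{lem:osss}
Let $F(\xi)\in\{0,1\}$ be computed by a decision tree which queries an edge only after both its ends. Let $\delta_i$ be the probability under $\PP_{\ell,w}$ that it queries coordinate $i$. Then for every increasing function $g(\xi)$,
$$
\Cov(F,g)\leq2\sum_{i\in V\cup E}\delta_i\Cov(\xi_i,g).
$$
\end{Lemma}

\begin{proof}
Let $\tau$ be the number of queries. When the tree stops, append the remaining vertices and then the remaining edges in a fixed order. Generating the coordinates on demand from $Y$ gives a random admissible order $o$ with $\xi=\Phi_o(Y)$. Both $o_t$ and the event $\{t\leq\tau\}$ are determined by $Y_{<t}$.

Let $Y'$ be an independent copy of $Y$. Let $\xi^t$ be the image under $\Phi_o$ of the vector whose $j$th entry is $Y_j$ if $t<j\leq\tau$, and $Y'_j$ otherwise. Given $Y_{\leq t}$, the configuration $\xi^t$ has the law of $\xi$, because each coordinate is sampled with a uniform variable independent of everything that determined the earlier coordinates and the choice of the current one. In particular $\xi^N$ is independent of $Y$. Since $F(\xi^0)=F(\xi)$,
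$$
\Cov(F,g)=\EE\big[F(\xi)(g(\xi^0)-g(\xi^N))\big]
\leq\sum_{t,i}\EE\big[|g(\xi^{t-1})-g(\xi^t)|;\ t\leq\tau,\ o_t=i\big].
$$
On the event in the last expectation, $\xi^{t-1}$ and $\xi^t$ are comparable, and they are equal if they agree at $i$. Hence
$$
|g(\xi^{t-1})-g(\xi^t)|\leq(g(\xi^{t-1})-g(\xi^t))(\xi^{t-1}_i-\xi^t_i).
$$
Expand the product and condition on $Y_{<t}$. Each of the two diagonal terms has mean $\EE[g\xi_i]$. Given $Y$, all factors are increasing in $Y'$, so by the Harris inequality the cross terms have conditional means at least
$$
\EE[g(\xi^{t-1})|Y]\,\EE[\xi_i^t|Y]\qquad\text{and}\qquad
\EE[g(\xi^{t})|Y]\,\EE[\xi_i^{t-1}|Y].
$$
Here $\EE[\xi_i^t|Y]=\EE\xi_i$. Also, $\EE[\xi_i^{t-1}|Y]$ depends only on $Y_{\leq t}$, while $\EE[g(\xi^t)|Y_{\leq t}]=\EE g$. So both products have mean $\EE g\,\EE\xi_i$ given $Y_{<t}$. Summing over $t$ and $i$ finishes the proof.
\hfill$\Box$
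\end{proof}

\section{Main results}

The main theorem bounds the mixing time at an arbitrary temperature by the size of one set with small boundary.

\begin{Theorem}\label{th:upper}
Let $m\geq3$ be odd, $\alpha\in[1,2]$, $\Delta\geq1$ and $\beta>0$. There are $\varepsilon>0$ and $C<\infty$ with the following property. For every vertex-transitive graph $G$ of degree $\Delta$, every nonempty $U\subseteq V$ and every $\delta\in(0,1/2]$, the Glauber dynamics for $\pi_U$ satisfies
$$
\PP\big(T_*>e^{C\Fol_G(\varepsilon)}\,|U|\ln(|U|/\delta)\big)\leq\delta .
$$
In particular, for $\pi$ itself $t_{mix}(\delta)\leq e^{C\Fol_G(\varepsilon)}\,n\ln(n/\delta)$.
\end{Theorem}

The proof first shows that clusters are small at equilibrium. That part does not involve $\Fol_G$, and it holds even on vertex-transitive expanders, where the dynamics is slow at low temperature. The F{\o}lner function enters only in the last step.

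\begin{proof}
Let $\PP^\theta=\PP_{k,w}$ with $w(a)=e^{\theta a}$. Thus $\sigma$ has law $\pi$ under $\PP=\PP^0$. The first lemma shows that the restriction $|\sigma_v|\leq k$ is stronger than a Gaussian mass, with some room to spare.

\begin{Lemma}\label{lem:gauss}
There are $\theta_0,\mu>0$ such that on every graph of maximum degree $\Delta$, for all $\theta\in[0,\theta_0]$ and $t\in\mathbb R$,
$$
\EE^\theta\exp\Big(t\sum_v\sigma_v\Big)\leq\exp\Big(\frac{t^2n}{4\mu}\Big).
$$
\end{Lemma}

\begin{proof}
Put $b=2K(2k+1)^\Delta/m$ and choose $\theta_0,\mu>0$ with $e^{\theta_0k+\mu(k+1)^2}\leq1+b$. For $\ell>k$ let $\gamma_\ell=\PP_{\ell,w}$ with $w(a)=e^{-\mu a^2}$. We claim that $r$ is stochastically larger under $\gamma_\ell$ than under $\PP^\theta$.

Fix $v$ and values $r_u\leq k$ for $u\neq v$. Let $c_i$ be the sum of $\prod_{xy\in E}K(\sigma_x-\sigma_y)$ over the configurations with these absolute values and with $r_v=i$. For $i\leq k+1$, each edge at $v$ contributes a factor between $K(2k+1)$ and $1$. Hence $c_{k+1}\geq b\sum_{i\leq k}c_i$, and for $1\leq j\leq k$,
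\begin{align*}
\PP^\theta(r_v<j\,|\,r_{V\setminus v})
&\geq e^{-\theta k}\frac{\sum_{i<j}c_i}{\sum_{i\leq k}c_i}\\
&\geq e^{\mu(k+1)^2}\frac{\sum_{i<j}c_i}{\sum_{i\leq k+1}c_i}
\geq\gamma_\ell(r_v<j\,|\,r_{V\setminus v}).
\end{align*}
For $j>k$ the left side equals $1$. By Lemma~\ref{lem:mono}, the right side can only decrease when $r_{V\setminus v}$ is raised. So Lemma~\ref{lem:holley} proves the claim.

The law of $\omega$ given $r$ is the same in both models and increases with $r$, so the domination extends to $\xi$. The function
$$
\EE\Big[\exp\Big(t\sum_v\sigma_v\Big)\,\Big|\,\xi\Big]=\prod_{\text{clusters }C}\cosh\Big(t\sum_{v\in C}r_v\Big)
$$
is increasing in $\xi$. It is therefore enough to prove the bound for the limit $\gamma$ of $\gamma_\ell$ as $\ell\to\infty$, which is a distribution on $\mathbb Z^V$.

Since $\alpha\leq2$, the function $y\mapsto e^{-\beta y^{\alpha/2}}$ is completely monotone. So $K(x)$ is a mixture of the functions $e^{-\lambda x^2}$, $\lambda\geq0$. Consequently $\gamma$ is a mixture of distributions proportional to $e^{-Q(\sigma)}$, where
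$$
Q(\sigma)=\mu\sum_v\sigma_v^2+\sum_{uv\in E}\lambda_{uv}(\sigma_u-\sigma_v)^2,\qquad\lambda_{uv}\geq0 .
$$
Let $z$ be the constant vector with entries $t/(2\mu)$. Then
$$
t\sum_v\sigma_v-Q(\sigma)=\frac{t^2n}{4\mu}-Q(\sigma-z).
$$
By Poisson summation, the periodic function $y\mapsto\sum_{\sigma\in\mathbb Z^V}e^{-Q(\sigma-y)}$ has positive Fourier coefficients, so it is largest at $y=0$. This gives the bound for each component of the mixture.
\hfill$\Box$
\end{proof}

Put $\kappa=K(2k)^\Delta e^{-\theta_0k}/m$. For $\theta\in[0,\theta_0]$, each value at a vertex has conditional probability at least $\kappa$ given all other values. Also, given $\sigma$, all edges at a given vertex are closed with probability at least $\kappa$.

\begin{Lemma}\label{lem:tail}
There are $c_1,C_1>0$ such that $\PP(|C_v|\geq t)\leq C_1e^{-c_1t}$ for all $v$ and $t$, on every vertex-transitive graph of degree $\Delta$.
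\end{Lemma}

\begin{proof}
Let $\theta\in[0,\theta_0]$. Expanding Lemma~\ref{lem:gauss} to second order gives $\EE^\theta(\sum_v\sigma_v)^2\leq n/(2\mu)$. For $u\neq v$ we have
$$
\EE^\theta\sigma_u\sigma_v=\EE^\theta[r_ur_v;\,u\in C_v]\geq\PP^\theta(u\in C_v).
$$
By transitivity, for every $v$,
\begin{equation}\label{eq:chi}
\EE^\theta|C_v|\leq\chi:=1+1/(2\mu).
\end{equation}

Let $g=\mathbf 1\{|C_v|\geq t\}$ with $t>\chi$. For each $y\in V$, compute $\mathbf 1\{y\in C_v\}$ by exploring the cluster of $y$, querying the ends of an edge before the edge. A vertex is queried only if it or one of its neighbours is in $C_y$. An edge is queried only if one of its ends is in $C_y$. By \eqref{eq:chi}, the probabilities of querying a fixed coordinate sum over $y$ to at most $(\Delta+1)\chi$. Summing Lemma~\ref{lem:osss} over $y$, we get
\begin{equation}\label{eq:cov}
(t-\chi)\,\EE^\theta g\leq\Cov(|C_v|,g)\leq2(\Delta+1)\chi\sum_{i\in V\cup E}\Cov(\xi_i,g).
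\end{equation}

We now bound the edge terms by the vertex terms. For $e=xy$ let $\mathcal Z=\{r_x=r_y=0\}$. By Lemma~\ref{lem:mono}, the function $\EE^\theta[g|r_x,r_y,\omega_e]$ is smallest on $\mathcal Z$. Hence
$$
\Cov(\omega_e,g)\leq\EE^\theta g-\EE^\theta[g|\mathcal Z]
=\frac{\Cov(1-\mathbf 1_{\mathcal Z},g)}{\PP^\theta(\mathcal Z)}
\leq\kappa^{-2}\Cov(r_x+r_y,g).
$$
The last step uses that $r_x+r_y+\mathbf 1_{\mathcal Z}$ is increasing. So the right side of \eqref{eq:cov} is at most a constant times $\sum_x\Cov(r_x,g)=\frac{d}{d\theta}\EE^\theta g$. Integrating this differential inequality over $[0,\theta_0]$ and using $\EE^{\theta_0}g\leq1$ proves the lemma.
\hfill$\Box$
\end{proof}

The next lemma is the central step. It says that the total effect of an increasing perturbation on a set $W$ is at most a constant times its effect on $W$ itself. Neither the set nor the size of the perturbation is restricted. We write $\PP_U$ and $\EE_U$ for $\PP$ conditioned on $\sigma=0$ outside $U$.

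\begin{Lemma}\label{lem:key}
There is $C_2$ such that on every vertex-transitive graph of degree $\Delta$, for all $W\subseteq U\subseteq V$ and every increasing function $f$ of $\sigma_W$,
$$
\sum_{v\in U}\EE_U[\sigma_vf]\leq C_2\sum_{u\in W}\EE_U[\sigma_uf].
$$
\end{Lemma}

\begin{proof}
For a cluster $C$, let $D(C)$ be the value of $f$ when $C$ is given the plus sign, minus its value when $C$ is given the minus sign. Then $D(C)\geq0$. Moreover, $D(C)=0$ if $C\cap W=\emptyset$ or if $C$ is a single vertex with value zero. Averaging over the sign of $C_v$ gives
\begin{equation}\label{eq:av}
a_v:=2\EE_U[\sigma_vf]=\EE_U[r_vD(C_v)].
\end{equation}
Therefore, with sums over all clusters,
\begin{equation}\label{eq:sums}
\sum_{v\in U}a_v\leq k\,\EE_U\sum_C|C|D(C),\qquad
\EE_U\sum_C|C\cap W|D(C)\leq\sum_{u\in W}a_u .
\end{equation}
Choose $L\geq1$ so large that $(eL/\kappa^2)^{1/L}\leq e^{c_1/2}$. By the second inequality in \eqref{eq:sums}, the clusters with $|C|\leq L|C\cap W|$ contribute at most $L\sum_{u\in W}a_u$ to $\EE_U\sum_C|C|D(C)$. We sort the other clusters by their trace $B=C\cap W$, which we may take to be nonempty.

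Fix $B$. Let $H_B\geq0$ be the value of $f$ with $\sigma_B$ set to $k$, minus its value with $\sigma_B$ set to $-k$. This is a function of $\sigma_{W\setminus B}$, and $D(C)\leq H_B$ whenever $C\cap W=B$. Define $R_B(\omega)=|C|$ if $B$ lies in a single cluster $C$ and $|C|>L|B|$, and $R_B=0$ otherwise. This function is increasing.

Let $Z$ be the union of the clusters of the vertices in $W\setminus B$. If some cluster has trace $B$, then $Z\cap B=\emptyset$. Condition on such a set $Z$, on $\sigma_Z$ and on the edges meeting $Z$. This fixes $H_B$. All edges leaving $Z$ are closed. So outside $Z$ the conditional law is that of $\PP$ reweighted by
$$
\mathbf 1\{r=0\text{ on }Z\cup(V\setminus U)\}\prod_{zx\in\partial Z,\ z\in Z}\frac{K(\rho_z+r_x)}{K(r_x)},
$$
where $\rho_z$ are the revealed absolute values. By convexity of $|x|^\alpha$, this weight is decreasing in $r$. Since increasing functions of $\xi$ are positively correlated, the conditional mean of $R_B$ is at most $\EE R_B$. Thus
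\begin{equation}\label{eq:sparse}
\EE_U\sum_{C:\,|C|>L|C\cap W|}|C|D(C)\leq\sum_{\emptyset\neq B\subseteq W}\EE R_B\cdot\EE_UH_B .
\end{equation}

To estimate $\EE_UH_B$, change the values on $B$ from $-k$ to $k$ one at a time. This writes $H_B=\sum_{u\in B}H_{B,u}$. Here $H_{B,u}\geq0$ is a function of $\sigma_{W\setminus B}$, namely the increment of $f$ at $u$ when $B\setminus\{u\}$ carries a certain fixed pattern of values $\pm k$. Consider the event that $B\setminus\{u\}$ carries this pattern, $\sigma_u=k$, and all edges at $u$ are closed. Given $\sigma_{V\setminus B}$, it has probability at least $\kappa^{|B|+1}\geq\kappa^{2|B|}$. On this event $D(C_u)=H_{B,u}$. So \eqref{eq:av} gives
$$
\EE_UH_B\leq\kappa^{-2|B|}\sum_{u\in B}a_u .
$$
Substitute this into \eqref{eq:sparse}. The coefficient of $a_u$ is at most
\begin{align*}
\sum_{B\ni u}\kappa^{-2|B|}\,\EE R_B
&\leq\EE\Big[|C_u|\sum_{j\leq|C_u|/L}\binom{|C_u|}{j}\kappa^{-2j}\Big]\\
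&\leq\EE\big[|C_u|\,(eL/\kappa^2)^{|C_u|/L}\big]
\leq\EE\big[|C_u|\,e^{c_1|C_u|/2}\big].
\end{align*}
By Lemma~\ref{lem:tail} this is bounded by a constant, and \eqref{eq:sums} completes the proof.
\hfill$\Box$
\end{proof}

We return to the theorem. Put $\varepsilon=1/(8C_2)$ and $s=\Fol_G(\varepsilon)$, and take a set $A$ with $|A|=s$ and $|\partial A|\leq\varepsilon s$. We cut $G$ into pieces by random translates of $A$, a standard device for amenable graphs \cite{BLPS}. Let $\phi_1,\phi_2,\dots$ be independent uniform automorphisms of $G$. Give each vertex $v$ the least index $i$ with $v\in\phi_i(A)$. Let $W$ be the set of vertices that have a neighbour with a different index. Every component of $G-W$ lies in one translate, so it has at most $s$ vertices.

Let $N[v]$ consist of $v$ and its neighbours. A translate meets $N[v]$ with probability at least $s/n$. It meets $N[v]$ without containing it only if $\phi_i^{-1}(v)$ is an end of an edge of $\partial A$, which has probability at most $2\varepsilon s/n$. If the first translate meeting $N[v]$ contains it, then $v\notin W$. Hence
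\begin{equation}\label{eq:W}
\PP(v\in W)\leq2\varepsilon\qquad\text{for every }v .
\end{equation}

We now work in continuous time, updating every vertex of $U$ at rate $1$. Let $\nu$ have an increasing density $f$ with respect to $\pi_U$. Put $\mathcal M(\nu)=\sum_{v\in U}\nu(\sigma_v)$, a sum of nonnegative terms. Let $P_T$ be the transition operator for an integer time $T$ with all updates in $W$ omitted. Let $\Pi$ be the conditional expectation under $\pi_U$ given $\sigma_{W\cap U}$. The function $\Pi f$ is increasing, so Lemma~\ref{lem:key} yields
\begin{equation}\label{eq:block}
\sum_{v\in U}\nu(\Pi\sigma_v)=\sum_{v\in U}\EE_U[\sigma_v\,\Pi f]\leq C_2\sum_{u\in W\cap U}\nu(\sigma_u).
\end{equation}

Next we compare $P_T$ with $\Pi$. The function $\psi_v=P_T\sigma_v-\Pi\sigma_v$ vanishes for $v\in W$. Otherwise let $\Lambda$ be the component of $v$ in the graph induced on $U\setminus W$, and let $\bar\Lambda$ consist of $\Lambda$ and its neighbours in $U$. Then $\psi_v$ depends only on $\sigma_{\bar\Lambda}$. From any start, $\Lambda$ is identically zero after one unit of time with probability at least $(\kappa/2)^s$. Hence
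\begin{equation}\label{eq:eta}
|\psi_v|\leq\eta:=2k\big(1-(\kappa/2)^s\big)^T .
\end{equation}
So the function $2\eta\sum_{u\in\bar\Lambda}\sigma_u-\psi_v$ is increasing, and it has mean zero under $\pi_U$. Being positively correlated with $f$, it gives
$$
\nu(\psi_v)\leq2\eta\sum_{u\in\bar\Lambda}\nu(\sigma_u).
$$
A vertex $u$ occurs on the right side for at most $\Delta s$ choices of $v$. Choose $T\leq e^{C_3s}$ with $2\eta\Delta s\leq1/4$. Adding \eqref{eq:block} and averaging over $W$ with \eqref{eq:W}, we obtain
$$
\EE_W\,\mathcal M(\nu P_T)\leq(2\varepsilon C_2+2\eta\Delta s)\,\mathcal M(\nu)\leq\tfrac12\mathcal M(\nu).
$$

Start from the top configuration and repeat this step with independent copies of $W$. By Lemma~\ref{lem:censor}, the densities stay increasing, and the resulting law dominates that of the uncensored dynamics. Therefore
\begin{equation}\label{eq:decay}
\sum_{v\in U}\EE X^+_{jT}(v)\leq k|U|\,2^{-j},\qquad j=0,1,2,\dots
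\end{equation}
Since $X^-$ has the law of $-X^+$ and $X^-\leq X^+$, the two chains differ at time $jT$ with probability at most $2k|U|2^{-j}$. The number of updates made by then is independent of the discrete chain, and it is at most $2|U|jT$ with probability at least $1/2$. So $\PP(T_*>2|U|jT)\leq4k|U|2^{-j}$, which proves the theorem.
\hfill$\Box$
\end{proof}

The exponential dependence on the F{\o}lner function is necessary. This direction is a Peierls argument, and it needs neither transitivity nor odd $m$.

\begin{Theorem}\label{th:lower}
Let $m\geq2$, $\alpha\in[1,2]$ and $\varepsilon>0$, and let $G$ have maximum degree $\Delta$. If $\beta\geq(2/\varepsilon)\ln(4m\Delta)$, then the Glauber dynamics for $\pi$ satisfies
$$
t_{mix}\geq\frac1{24\Delta}\exp\Big(\frac{\beta\varepsilon\,(\Fol_G(\varepsilon)-1)}{2\Delta}\Big).
$$
\end{Theorem}

\begin{proof}
Let $s=\Fol_G(\varepsilon)$. We may assume $s\geq2$. Call the components of $\{v:\sigma_v\neq k\}$ droplets, and let $\mathcal A$ be the event that every droplet has fewer than $s$ vertices. A droplet $A$ of a configuration in $\mathcal A$ has $|\partial A|>\varepsilon|A|$. Setting $\sigma=k$ on $A$ keeps the configuration in $\mathcal A$ and multiplies its weight by at least $e^{\beta\varepsilon|A|}$. This map is at most $m^{|A|}$ to one. At most $(e\Delta)^i$ connected sets of size $i$ contain a given vertex. So for $j>0$,
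$$
\pi(v\text{ is in a droplet of size at least }j\,|\,\mathcal A)
\leq\sum_{i\geq j}(em\Delta e^{-\beta\varepsilon})^i\leq2e^{-\beta\varepsilon j/2}.
$$
With $j=1$ we get $\pi(\sigma_v=k|\mathcal A)\geq3/4$. By symmetry $\pi(\sigma_v=k)\leq1/2$, so $\pi(\mathcal A)\leq2/3$. An update at $v$ can leave $\mathcal A$ only if a neighbour of $v$ is in a droplet of size at least $(s-1)/\Delta$. Lemma~\ref{lem:bottle} therefore applies with $q\leq2\Delta e^{-\beta\varepsilon(s-1)/(2\Delta)}$.
\hfill$\Box$
\end{proof}

Together, the two theorems give the characterization announced in the introduction.

\begin{col}\label{col:char}
Let $m\geq3$ be odd and $\alpha\in[1,2]$. For a family of vertex-transitive graphs of bounded degree, the following are equivalent:
\begin{enumerate}
\item for every $\beta>0$, the mixing time for $\pi$ is bounded by a polynomial in $n$;
\item for every $\varepsilon>0$, we have $\Fol_G(\varepsilon)=O(\log n)$.
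\end{enumerate}
If $\Fol_G(\varepsilon)$ is bounded on the family for every $\varepsilon>0$, then $t_{mix}=O(n\log n)$ for every $\beta>0$. The polynomial and the implied constants may depend on $\beta$ and $\varepsilon$.
\end{col}

On lattices, the parity of $m$ decides whether mixing stays fast.

\begin{Theorem}\label{th:torus}
Fix $d\geq2$ and $\alpha\in[1,2]$, and let $G=(\mathbb Z/N\mathbb Z)^d$ with $N\geq3$ and $n=N^d$.
\begin{enumerate}
\item If $m\geq3$ is odd, then $t_{mix}=O(n\log n)$ for every $\beta>0$. The bound $O(|U|\log(2|U|))$ holds uniformly over finite $U\subset\mathbb Z^d$ with boundary value $0$. Moreover, the model on $\mathbb Z^d$ has a unique Gibbs measure for every $\beta>0$.
\item If $m$ is even and $\beta$ is large enough, then $t_{mix}\geq\exp(cN^{d-1})$ for some $c>0$ and all large $N$.
\end{enumerate}
\end{Theorem}

\begin{proof}
A cube of side $\lceil2d/\varepsilon\rceil$, or the whole torus if it is smaller, shows that $\Fol_G(\varepsilon)\leq\lceil2d/\varepsilon\rceil^d$. Every finite $U\subset\mathbb Z^d$ embeds with its neighbours in a large torus. So both mixing bounds for odd $m$ follow from Theorem~\ref{th:upper}.

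For uniqueness, embed the box $[-R,R]^d$ in a large torus. Compare $X^+$ with the chain that uses the same updates inside the box and is frozen at $k$ outside it. They can differ at the origin at time $t$ only if $R$ successive updates have occurred along some path leading there. This has probability at most $(2det/R)^R$, which is at most $2^{-R}$ for $t\leq R/(4de)$. Let $t$ be the largest multiple of $T$ in this range. By \eqref{eq:decay}, transitivity and monotonicity, the equilibrium mean of $\sigma_0$ with boundary value $k$ is at most $Ce^{-cR}$. With boundary value $-k$ the mean has the opposite sign. Hence the largest and the smallest Gibbs measures have the same means, and so they coincide.

Now let $m$ be even. The cluster representation applies with half-integer values. Since $r_v\geq1/2$, all couplings are at least $J(\frac12,\frac12)=\beta/2$. So $\omega$ dominates bond percolation with parameter $\tanh(\beta/2)$ \cite{Gri}. Call a site open if its $d$ forward edges are open in this percolation. The open sites are independent, and adjacent open sites are joined by an open edge. Deuschel and Pisztora \cite{DP} proved that for site percolation with parameter close enough to $1$, a box of large side $N$ contains a cluster of at least $3N^d/4$ sites except with probability $e^{-c'N^{d-1}}$. Thus $S=\sum_v\operatorname{sign}\sigma_v$ satisfies $\pi(|S|\leq2)\leq e^{-c'N^{d-1}}$. By symmetry the event $\{S>0\}$ has probability between $1/3$ and $1/2$, and it can be left only from $S\leq2$. Lemma~\ref{lem:bottle} finishes the proof.
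\hfill$\Box$
\end{proof}

Without transitivity we can prove a weaker statement, in which the two extreme chains are required to agree only on most vertices.

\begin{Theorem}\label{th:bulk}
Let $m\geq3$ be odd, $\alpha\in[1,2]$, $\beta>0$ and $\varepsilon\in(0,1)$. Let $G$ have maximum degree $\Delta$, and suppose that deleting some $\varepsilon n$ or fewer vertices leaves components of size at most $s$, where $s\geq1$. Then after $e^{Cs}n\ln(2/\varepsilon)$ steps, the chains $X^+$ and $X^-$ for $\pi$ differ in at most $C\sqrt\varepsilon\,n$ vertices on average. Here $C$ does not depend on $G$, $s$ or $\varepsilon$.
\end{Theorem}

\begin{proof}
Let $W$ be the deleted set and let $\mathcal M$ be the mean of $\sum_v\sigma_v$ under $\pi(\cdot\,|\sigma_W=k)$. Jensen's inequality and Lemma~\ref{lem:gauss} give $e^{t\mathcal M}\leq\kappa^{-\varepsilon n}e^{t^2n/(4\mu)}$. Taking $t=\sqrt\varepsilon$ shows that $\mathcal M=O(\sqrt\varepsilon\,n)$. Omit all updates in $W$, and choose $T$ in \eqref{eq:eta} so that $\eta\leq\sqrt\varepsilon$. By Lemma~\ref{lem:censor}, $\sum_v\EE X_T^+(v)\leq\mathcal M+\eta n$. This mean is nonnegative and nonincreasing in the number of updates, so it is at most twice as large after $2nT$ discrete steps. The symmetry between $X^+$ and $X^-$ gives the claim.
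\hfill$\Box$
\end{proof}

\noindent
\textbf{Remark} Theorem~\ref{th:upper} uses transitivity twice: to construct the random set in \eqref{eq:W}, and to pass from an average over vertices to the bound \eqref{eq:chi} at every vertex. Its proof applies to any bounded-degree graph on which these two facts hold. We do not know whether \eqref{eq:chi} holds on all graphs of bounded degree. The constants in the theorem grow very quickly with $\beta$ and $m$, and we have not tried to optimize them.

\section{Simulations}

\subsection{Monotone perfect simulation}

The perfect sampler of \cite{AIM} is the algorithm of Propp and Wilson \cite{PrW}. It runs $X^+$ and $X^-$ from times $-1,-2,-4,\dots$ to time $0$, reusing the same randomness, until they agree at time $0$. Its output has exactly the Gibbs distribution. The smallest starting time that succeeds has the law of $T_*$, and the total number of steps is between that time and four times that time. Integrating the tail bound of Theorem~\ref{th:upper} gives the following.

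\begin{col}
Under the assumptions of Theorem~\ref{th:upper}, monotone perfect simulation returns an exact sample from $\pi_U$ in an expected number of steps at most $e^{C'\Fol_G(\varepsilon)}|U|\ln(2|U|)$.
\end{col}

Conversely, $\EE T_*\geq t_{mix}/4$ by Markov's inequality. So Corollary~\ref{col:char} remains true with the mixing time replaced by the expected time of perfect simulation.

\subsection{Examples of networks}

We close with three examples, in which $m$ is odd. They are consequences of the theorems, and no numerical experiments were made.

\textit{Graphs of logarithmic diameter.} The cube-connected cycles have vertices $(x,i)$ with $x\in\{0,1\}^j$ and $i\in\mathbb Z/j\mathbb Z$. An edge either changes $i$ by one or flips the bit $x_i$. These graphs are vertex-transitive, with degree $3$ and diameter $O(\log n)$. For $L<j$, take the vertices for which both $i$ and the support of $x$ lie in a fixed interval of length $L$. This set has $L2^L$ vertices and $2^{L+1}$ boundary edges. So $\Fol_G(\varepsilon)$ is bounded for every $\varepsilon$, and perfect simulation takes $O(n\log n)$ expected steps at every temperature.

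\textit{A ring of communities.} Let $G$ be the Cartesian product of a cycle with a vertex-transitive graph $H$ of bounded degree and edge expansion at least $\varepsilon_0>0$. For $\varepsilon<\varepsilon_0$ we have $|H|/2<\Fol_G(\varepsilon)\leq\lceil2/\varepsilon\rceil|H|$. Thus mixing is polynomial at every temperature exactly when the communities have size $|H|=O(\log n)$.

\textit{Grids with missing edges.} Any subgraph of the grid $\{1,\dots,N\}^d$ can be cut into pieces of size $O(\varepsilon^{-d})$ by deleting an $\varepsilon$ fraction of its vertices, along suitably shifted hyperplanes. By Theorem~\ref{th:bulk}, at every temperature $O(n)$ steps make the extreme chains agree, on average, on any prescribed fraction of the vertices below one.

The AddHealth experiment of \cite{AIM} uses six values on a graph that is not vertex-transitive, so it lies outside the scope of our upper bounds.

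\end{document}
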